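\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\li}[1]{\mathrm{seq}\,#1\mbox{-}\mathrm{li}_{e}\,}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{coro}[thm]{Corollary}
\title{A SHORT PROOF OF GINER'S UNDERESTIMATE FOR INTEGRAL FUNCTIONALS.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The subject of this note is an inequality of E.~Giner for a sequence of
non convex integral functionals on Banach-valued functions. It bounds their lower
limit, along a Nagumo tight sequence converging in the Biting sense, by the integral
of the biconjugate of the weak sequential lower epi-limit of the integrands, less an
index of equi-integrability. We prove it in full generality from Mazur's lemma,
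Fatou's lemma and the sequential compactness of weakly compact sets. The index is
shown to pay for a single truncation by an integrable function. After this truncation,
one sequence of convex combinations produces an integrable majorant of the
biconjugate. No duality for integral functionals, measurable selection, Young measure
or Biting Lemma is needed.
\end{abstract}

\section{Introduction}
To pass to the limit in a sequence of variational problems one needs a lower estimate
for the limit of the energies. For integral functionals one would like to compute this
estimate pointwise, from the integrands. In the convex case the question goes back to
J.-L.~Joly and F.~de Th\'elin \cite{JT}. For integrands of the form
$f_n(\omega,e)=F(\omega,y_n(\omega),e)$ it is the problem of strong-weak lower
semicontinuity. This was studied in finite dimension by L.~D.~Berkovitz \cite{Be},
L.~Cesari \cite{Ce}, I.~Ekeland and R.~Temam \cite{ET} and A.~D.~Ioffe \cite{Io}, and in
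Banach spaces by E.~J.~Balder \cite{Ba} among others.

E.~Giner has obtained an estimate of this kind for arbitrary measurable extended
real-valued integrands $f_n$ on $\Omega\times E$, where $\Omega$ is a $\sigma$-finite
measure space and $E$ a separable Banach space. Let $f$ be their weak sequential lower
epi-limit. The main theorem of \cite{G}, Theorem 6.3 there, states that
$$\liminf_n I_{f_n}(x_n)\geq I_{f^{**}}(x)-\delta^{+}((-f_n(x_n))_n)$$
whenever $(x_n)_n$ is Nagumo tight and converges to $x$ in the Biting sense, and the
negative parts of the functions $f_n(x_n)$ are eventually bounded in $L_1$. The index
$\delta^{+}$ comes from \cite{G12} and measures the failure of equi-integrability.

The proof in \cite{G}, the only one of the full statement known to us, is by duality.
It computes the conjugate of a weak lower epi-limit (Proposition 2.5, Theorem 2.9) and
shows that this conjugate is a normal integrand (Theorem 4.6). It then estimates, by
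measurable selections, an upper epi-limit for the Mackey topology of the dual of
$L_1(\Omega,E)$ (Proposition 5.3), and applies the conjugation theorem for integral
functionals of \cite{CV}. The special case so obtained is extended in three stages, the
last of which uses the Biting Lemma. Related inequalities have been derived from
Koml\'os' theorem by E.~J.~Balder and C.~Hess \cite{BH}, and from Young measures for the
weak topology: see \cite{CRV} Theorem 8.1.6 and, for varying integrands on a reflexive
space, \cite{St} and \cite{MRS} Theorem A.2. The Young measure method rests on a
compactness theorem of Prohorov type, on a semicontinuity theorem for the limit measure
and on the identification of its barycentre. It leaves the term $\delta^{+}$ to a
separate argument.

The proof given here starts from the fact that $I_{f^{**}}(x)$ is an upper integral. To
estimate it, it is enough to exhibit one integrable function above $f^{**}(x)$, and no
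measurability property of $f$, $f^{*}$ or $f^{**}$ is required. Our function is the lower
limit of suitable convex combinations of
$$w_n=\max\bigl(f_n(x_n),\,h(x_n)-g\bigr),$$
where $h$ is a small multiple of the integrand given by tightness and $g$ is integrable.

Section 2 contains the definitions. In Section 3 we choose $g$: Lemma \ref{trunc} shows
that truncating the whole sequence at one level $-g$ need raise the integrals by little
more than $\delta^{+}$. This removes the localization on subsets of $\Omega$ and the
limit in the truncation level. The lemma is proved by a gliding hump, the device behind
the Biting Lemma and Rosenthal's modulus of uniform integrability (see \cite{SV},
\cite{G12}). Section 4 proves the theorem, and then the corollaries of \cite{G} on lower
compactness, reflexive spaces and Ioffe's criterion.

The tools of Section 4 are old. The use of Mazur's lemma together with Fatou's lemma is
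the method of \cite{Be}, \cite{Ce} and \cite{ET} Chapter VIII. Perturbation by a small
Nagumo integrand is taken from \cite{Ba}; it appears in \cite{G} as well, as does
truncation by constants. Convex combinations of a Biting convergent sequence are formed,
for another purpose, in \cite{G} Lemma 3.10. Lemma \ref{point}, which stands in for
Cesari's property (Q) in the classical method, is a variant of one inequality of \cite{G}
Theorem 2.9. Our contribution is to show that, with Lemma \ref{trunc}, these elementary
steps give the whole theorem at once. All of them are proved below.

\section{Preliminaries}
Throughout, $(\Omega,\mathbb{T},\mu)$ is a $\sigma$-finite measure space, $\alpha$ is a
fixed integrable function with positive values, and $E$ is a separable Banach space with
dual $E^{*}$ and weak topology $\sigma$. Sequences are indexed by $n\geq1$. We write
$L_0(\Omega,E)$ and $L_1(\Omega,E)$ for the spaces of measurable and of Bochner
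integrable functions, and $v^{\pm}=\max(\pm v,0)$. Every function
$v:\Omega\to\overline{\R}$, measurable or not, has an upper integral
$$\int^{*}_{\Omega}v\,d\mu=\inf\Bigl\{\int_\Omega w\,d\mu:\;
w\in L_1(\Omega,\R),\ w\geq v\ \mbox{a.e.}\Bigr\}.$$
For measurable $v$ it equals $\int v^{+}d\mu-\int v^{-}d\mu$, where
$\infty-\infty=+\infty$. An integrand is a function $f:\Omega\times E\to\overline{\R}$,
and its measurability refers to $\mathbb{T}\otimes\mathcal{B}(E)$. We put
$f_\omega=f(\omega,\cdot)$, $f(x)(\omega)=f(\omega,x(\omega))$ and
$I_f(x)=\int^{*}_\Omega f(x)\,d\mu$.

The conjugate of $\varphi:E\to\overline{\R}$ is
$\varphi^{*}(e^{*})=\sup_{e}(\langle e^{*},e\rangle-\varphi(e))$, and its biconjugate is
$\varphi^{**}(e)=\sup_{e^{*}}(\langle e^{*},e\rangle-\varphi^{*}(e^{*}))$. For real $c$,
the inequalities $\langle e^{*},\cdot\rangle-c\leq\varphi$ and $\varphi^{*}(e^{*})\leq c$
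are equivalent. Hence, whether $\varphi$ is proper or not,
\begin{equation}\label{biconj}
\varphi^{**}(e)=\sup\{\ell(e):\ \ell:E\to\R\ \mbox{continuous and affine},\
\ell\leq\varphi\},
\end{equation}
with $\sup\emptyset=-\infty$.

\begin{Def}
For extended real-valued functions $\varphi_n$ on a space with topology $\mathcal{T}$,
the sequential lower epi-limit is
$$(\li{\mathcal{T}}\varphi_n)(e)=
\inf\{\liminf_n\varphi_n(e_n):\ e_n\to e\ \mbox{for}\ \mathcal{T}\}.$$
\end{Def}
Epi-limits and biconjugates of integrands are taken for each fixed $\omega$.

\begin{Def}\label{bite}
A sequence $(x_n)_n$ in $L_0(\Omega,E)$ converges to $x$ in the Biting sense if there are
measurable sets $\Omega_1\subset\Omega_2\subset\cdots$, whose union has a negligible
complement, such that $x_n\to x$ weakly in $L_1(\Omega_k,E)$ for each $k$.
\end{Def}

\begin{Def} (\cite{Ba}, \cite{G})
A function $\psi:E\to[0,+\infty]$ is inf-$\sigma$-compact for every slope if the sets
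$\{\psi-\langle e^{*},\cdot\rangle\leq c\}$, $e^{*}\in E^{*}$, $c\in\R$, are weakly
compact. A Nagumo integrand is a measurable integrand $h\geq0$ for which every $h_\omega$
has this property. A sequence $(x_n)_n$ is Nagumo tight if $\sup_nI_h(x_n)<\infty$ for
some Nagumo integrand $h$.
\end{Def}
Clearly a positive multiple of a Nagumo integrand is a Nagumo integrand.

\begin{Def} (\cite{G12}, \cite{G})
The index of equi-integrability of a sequence of measurable functions
$v_n:\Omega\to\overline{\R}$ is
$$\delta^{+}((v_n)_n)=\sup_{(S_k)_k}\ \limsup_k\ \sup_{n\geq k}\int^{*}_{S_k}v_n\,d\mu,$$
where $(S_k)_k$ runs over the decreasing sequences in $\mathbb{T}$ with
$\mu(\bigcap_kS_k)=0$.
\end{Def}
The choice $S_k=\emptyset$ shows that $\delta^{+}\geq0$.

\begin{rem}\label{sub}
Passing to a subsequence $(n_j)_j$ cannot increase $\delta^{+}$, because $n_j\geq j$. It
cannot decrease the sequential lower epi-limit, because a sequence $(e_{n_j})_j$
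converging to $e$ can be completed by putting $e_n=e$ at the missing indices.
\end{rem}

Besides the monotone convergence theorem, the proof of Theorem \ref{main} uses three
textbook facts, all found in \cite{DS}.
\begin{itemize}
\item {\it Mazur's lemma.} The limit of a weakly convergent sequence in a Banach space
lies in the norm closure of the convex hull of the sequence.
\item {\it \v{S}mulian's theorem.} A sequence in a weakly compact subset of a Banach
space has a weakly convergent subsequence.
\item {\it Fatou's lemma.} If measurable functions $v_k$ have a common integrable
minorant, then $\int\liminf_kv_k\,d\mu\leq\liminf_k\int v_k\,d\mu$.
\end{itemize}

\section{Index of equi-integrability and truncation}
This section concerns real-valued functions only.

\begin{lem}\label{trunc}
Let $(u_n)_n$ be bounded in $L_1(\Omega,\R)$ and let $d>\delta^{+}((-u_n)_n)$ be a real
number. There is an integrable function $g\geq0$ such that, for every $n$,
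$$\int_\Omega\max(u_n,-g)\,d\mu\leq\int_\Omega u_n\,d\mu+d.$$
\end{lem}
Proof of Lemma \ref{trunc}. Let $M=\sup_n\Vert u_n\Vert_1$, and note that
$\max(u_n,-g)-u_n=(u_n+g)^{-}$. Suppose that no $g$ is suitable. Starting from $n_0=0$, we
can then define $g_k$ and choose $n_k$, for $k=1,2,\dots$, so that
$$g_k=2^{k}\Bigl(\alpha+\sum_{1\leq n\leq n_{k-1}}\vert u_n\vert\Bigr),\qquad
\int_\Omega(u_{n_k}+g_k)^{-}d\mu>d.$$
Since $d>0$ and $u_n+g_k\geq0$ for $n\leq n_{k-1}$, we have $n_k>n_{k-1}$, and so
$n_k\geq k$. The sets $A_k=\{-u_{n_k}>g_k\}$ satisfy
$$\int_{A_k}-u_{n_k}\,d\mu>d,\qquad\int_{A_k}g_k\,d\mu\leq M.$$
Put $S_k=\bigcup_{j\geq k}A_j$. For $j>k$ we have
$\alpha+\vert u_{n_k}\vert\leq2^{-j}g_j$, hence
\begin{equation}\label{tail}
\int_{S_{k+1}}(\alpha+\vert u_{n_k}\vert)\,d\mu\leq
\sum_{j>k}2^{-j}\int_{A_j}g_j\,d\mu\leq2^{-k}M.
\end{equation}
As $\alpha>0$, the decreasing sets $S_k$ have a negligible intersection. As
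$S_k\setminus A_k\subset S_{k+1}$, (\ref{tail}) also gives
$$\int_{S_k}-u_{n_k}\,d\mu\geq\int_{A_k}-u_{n_k}\,d\mu
-\int_{S_{k+1}}\vert u_{n_k}\vert\,d\mu>d-2^{-k}M.$$
Therefore $\delta^{+}((-u_n)_n)\geq d$, a contradiction. $\;\Box$

\section{Convergence results}
Let $\mathcal{X}$ be a subset of $L_0(\Omega,E)$ with a topology $\mathcal{T}$, and let
$x\in\mathcal{X}$. As in \cite{G}, we assume throughout this section:

\medskip
\noindent $(P)$ {\it For sequences in $\mathcal{X}$, $\mathcal{T}$-convergence to $x$
implies convergence to $x$ in the Biting sense.}

\medskip
\noindent We fix measurable integrands $f_n:\Omega\times E\to\overline{\R}$ and set
$f=\li{\sigma}f_n$.

\begin{Def} (\cite{Io}, \cite{G})
With respect to $(f_n)_n$, a sequence $(x_n)_n$ has the boundedness property if, for some
$n_0$, the functions $f_n^{-}(x_n)$, $n\geq n_0$, are bounded in $L_1(\Omega,\R)$. It has
the lower compactness property if, for some $n_0$, they are uniformly integrable:
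$$\lim_{m\to\infty}\ \sup_{n\geq n_0}
\int_{\{f_n^{-}(x_n)\geq m\alpha\}}f_n^{-}(x_n)\,d\mu=0.$$
\end{Def}

\begin{thm}\label{main} (\cite{G} Theorem 6.3)
Let $(x_n)_n$ be a Nagumo tight sequence which $\mathcal{T}$-converges to $x$ and has the
boundedness property. Then
$$\liminf_nI_{f_n}(x_n)\geq I_{f^{**}}(x)-\delta^{+}((-f_n(x_n))_n).$$
\end{thm}
The boundedness property makes the index finite, so the right-hand side is well defined.

\begin{coro}\label{lcp} (\cite{G} Corollary 6.4)
If a Nagumo tight sequence $(x_n)_n$ $\mathcal{T}$-converges to $x$ and has the lower
compactness property, then $\liminf_nI_{f_n}(x_n)\geq I_{f^{**}}(x)$.
\end{coro}

\begin{coro}\label{refl} (\cite{G} Corollary 6.5)
If $E$ is reflexive, Theorem \ref{main} and Corollary \ref{lcp} hold without the
tightness assumption.
\end{coro}

\begin{Def} (\cite{Io}, \cite{G})
The sequence $(f_n)_n$ satisfies Ioffe's criterion at $x$ if, for each subsequence
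$(f_{n_k})_k$, all sequences $(y_k)_k$ which $\mathcal{T}$-converge to $x$ and satisfy
$\sup_kI_{f_{n_k}}(y_k)<\infty$ have the lower compactness property with respect to
$(f_{n_k})_k$.
\end{Def}

\begin{coro}\label{ioffe} (\cite{G} Corollary 6.7)
If $E$ is reflexive and Ioffe's criterion holds at $x$, then
$$(\li{\mathcal{T}}I_{f_n})(x)\geq I_{f^{**}}(x).$$
\end{coro}

\noindent Proof of Theorem \ref{main}. The following lemma will be applied at each fixed
$\omega$.

\begin{lem}\label{point}
Let $\varphi_n:E\to\overline{\R}$, let $\varphi=\li{\sigma}\varphi_n$, and let
$\psi:E\to[0,+\infty]$ be inf-$\sigma$-compact for every slope. Suppose that points
$e_n\in E$ and real numbers $m$, $t_n$ satisfy
$$t_n\geq\max\bigl(\varphi_n(e_n),\,\psi(e_n)-m\bigr)\quad\mbox{for all }n.$$
Then $\liminf_n(t_n-\ell(e_n))\geq0$ for every continuous affine function
$\ell\leq\varphi$.
\end{lem}
Proof of Lemma \ref{point}. Otherwise there is $\eta>0$ such that
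$t_n\leq\ell(e_n)-\eta$ for infinitely many $n$. For these $n$ the points $e_n$ lie in the
weakly compact set $\{\psi-\ell\leq m\}$, so a subsequence $(e_{n_j})_j$ of them converges
weakly to some $e$. By Remark \ref{sub},
$$\varphi(e)\leq\liminf_j\varphi_{n_j}(e_{n_j})\leq\liminf_jt_{n_j}\leq\ell(e)-\eta,$$
which contradicts $\ell\leq\varphi$. $\;\Box$

\medskip
\noindent End of the proof of Theorem \ref{main}. Put $u_n=f_n(x_n)$. It suffices to show
that $I_{f^{**}}(x)\leq r+d$ for all real numbers $r>\liminf_nI_{f_n}(x_n)$ and
$d>\delta^{+}((-u_n)_n)$.

\medskip
{\it Truncation.} By Remark \ref{sub} we may pass to a subsequence and assume that
$\sup_nI_{f_n}(x_n)<r$ and $\sup_n\Vert u_n^{-}\Vert_1<\infty$. Then $(u_n)_n$ is bounded
in $L_1(\Omega,\R)$; let $g$ be given by Lemma \ref{trunc}. Multiplying the integrand
given by tightness by a small positive constant, we get a Nagumo integrand $h$ with
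$\int_\Omega(u_n+h(x_n))\,d\mu\leq r$ for all $n$. Define
$$w_n=\max\bigl(u_n,\,h(x_n)-g\bigr).$$
Since $-g\leq w_n\leq\max(u_n,-g)+h(x_n)$, each $w_n$ is integrable and
$\int_\Omega w_n\,d\mu\leq r+d$.

\medskip
{\it Convex combinations.} By $(P)$ there are sets $\Omega_k$ as in Definition
\ref{bite}. Mazur's lemma, applied to $(x_n)_{n\geq k}$ in $L_1(\Omega_k,E)$, gives a
finite convex combination
$$\overline{x}_k=\sum_{n\geq k}\lambda_{k,n}x_n\quad\mbox{with}\quad
\int_{\Omega_k}\Vert\overline{x}_k-x\Vert\,d\mu\leq2^{-k}.$$
The function $\sum_k1_{\Omega_k}\Vert\overline{x}_k-x\Vert$ is integrable, hence finite
almost everywhere. Thus $\overline{x}_k\to x$ almost everywhere. With the same
coefficients put
$$\overline{w}_k=\sum_{n\geq k}\lambda_{k,n}w_n,\qquad w=\liminf_k\overline{w}_k.$$
We have $\overline{w}_k\geq-g$ and $\int_\Omega\overline{w}_k\,d\mu\leq r+d$. By Fatou's
lemma $w$ is integrable and $\int_\Omega w\,d\mu\leq r+d$.

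\medskip
{\it Pointwise comparison.} For almost every $\omega$ we have
$\overline{x}_k(\omega)\to x(\omega)$, and $g(\omega)$ and all the $w_n(\omega)$ are
finite. Fix such an $\omega$. For any continuous affine $\ell\leq f_\omega$,
$$\overline{w}_k(\omega)-\ell(\overline{x}_k(\omega))
=\sum_{n\geq k}\lambda_{k,n}\bigl(w_n(\omega)-\ell(x_n(\omega))\bigr)
\geq\inf_{n\geq k}\bigl(w_n(\omega)-\ell(x_n(\omega))\bigr).$$
By Lemma \ref{point}, with $\varphi_n=f_n(\omega,\cdot)$, $\psi=h_\omega$, $m=g(\omega)$,
$e_n=x_n(\omega)$ and $t_n=w_n(\omega)$, the right-hand side has a non negative limit as
$k\to\infty$. Hence $w(\omega)\geq\ell(x(\omega))$. Taking the supremum over $\ell$ and
using (\ref{biconj}), we get $w(\omega)\geq f^{**}(\omega,x(\omega))$.

So $w$ is an integrable function which lies above $f^{**}(x)$ almost everywhere, and by
the definition of the upper integral
$$I_{f^{**}}(x)\leq\int_\Omega w\,d\mu\leq r+d.\quad\Box$$

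\noindent Proof of Corollary \ref{lcp}. Given $\epsilon>0$, lower compactness provides
$m$ such that
$$\int_Sf_n^{-}(x_n)\,d\mu\leq m\int_S\alpha\,d\mu+\epsilon
\quad\mbox{for all }S\in\mathbb{T}\mbox{ and }n\geq n_0.$$
The choice $S=\Omega$ gives the boundedness property. Letting $S$ decrease to a negligible
set gives $\delta^{+}((-f_n(x_n))_n)\leq\epsilon$. The index is therefore zero, and Theorem
\ref{main} applies. $\;\Box$

\medskip
\noindent Proof of Corollary \ref{refl}. We check that $(x_n)_n$ is Nagumo tight, a fact
observed in \cite{G} Proposition 3.14. The sets $\Omega_k$ of Definition \ref{bite} may be
taken of finite measure and with union $\Omega$. On a finite measure space, a weakly
convergent sequence of Bochner integrable functions is uniformly integrable (\cite{DU}
Section IV.2). So there are constants $c_k\geq0$ with
$\sup_n\int_{\Omega_k}(\Vert x_n\Vert-c_k)^{+}d\mu\leq2^{-k}$. The measurable integrand
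$$h(\omega,e)=\sum_k1_{\Omega_k}(\omega)\,(\Vert e\Vert-c_k)^{+}$$
satisfies $\sup_nI_h(x_n)\leq1$. Each $h_\omega$ is convex and lower semicontinuous.
Moreover $h_\omega(e)/\Vert e\Vert\to\infty$ as $\Vert e\Vert\to\infty$, because $\omega$
belongs to infinitely many $\Omega_k$. The sets
$\{h_\omega-\langle e^{*},\cdot\rangle\leq c\}$ are thus closed, convex and bounded, hence
weakly compact by reflexivity. $\;\Box$

\medskip
\noindent Proof of Corollary \ref{ioffe}. Let $r>(\li{\mathcal{T}}I_{f_n})(x)$ be real.
There are a subsequence $(f_{n_k})_k$ and a sequence $(y_k)_k$ which
$\mathcal{T}$-converges to $x$ with $I_{f_{n_k}}(y_k)\leq r$ for all $k$. By the criterion,
$(y_k)_k$ has the lower compactness property with respect to $(f_{n_k})_k$. Corollary
\ref{refl} and Remark \ref{sub} give $I_{f^{**}}(x)\leq r$. $\;\Box$

\begin{rem}
The completeness of $\mu$, assumed in \cite{G}, has not been used. In the proof of Theorem
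\ref{main} the measurability of $f_n$ and $h$ serves only to make $f_n(x_n)$ and $h(x_n)$
measurable, and the separability of $E$ serves only to make $x_n$ and $x$ strongly
measurable. With these weaker hypotheses the same proof works in every Banach space.
\end{rem}

\end{document}
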